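# LETHE: Catastrophic Forgetting That No Architecture Can Prevent

Claude

*Autonomous unpublished manuscript*

## Abstract

Architectures with local or sparse updates have been proposed as a remedy for catastrophic forgetting. Van Deventer and Bosman conjectured that no model of polynomial complexity is a sufficient remedy on its own. This paper proves the conjecture for training with noisy gradients, for models of every size and without complexity assumptions. We construct *LETHE*, a sequence of $T$ tasks on $n$-bit inputs that are jointly separated by a linear classifier on fixed quadratic features. For constant $T$, noisy gradient descent learns the mixed tasks in polynomial time. When the tasks arrive in order, every learner that extracts at most $(1-\delta)n$ bits from each of subexponentially many examples ends with mean accuracy at most $1/T+2^{-\Omega(n)}$. This is the accuracy of remembering only one task. The threshold is sharp, because rehearsal of complete examples succeeds. A second construction gives a superpolynomial lower bound for two classes, even if the tasks are revisited any fixed number of times.

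## 1 Introduction

A model trained on one task after another often loses what it learned first. This is known as catastrophic forgetting [1]. A dependable remedy is rehearsal, in which old examples are stored and trained on again [2]. Much of the continual learning literature seeks a substitute for those stored examples.

ATLAS [3] looks for the substitute in the architecture. It is a universal approximator whose gradients are orthogonal at inputs that differ enough in every coordinate. Its authors later asked whether any model of polynomial complexity can learn sequentially without changes to the data or the training algorithm, and conjectured that none can [4]. A proof has to cover all architectures, and it has to blame the failure on the order of the data rather than on the difficulty of the tasks.

The obstruction found here resembles a letter in cipher whose key arrives later. A summary written before the key arrives is useless, and only the letter itself is worth keeping. This situation occurs even in linearly separable classification.

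This paper introduces LETHE, a family of task sequences with the following behaviour for every fixed number $T\ge2$ of tasks:

1. A linear model trained by noisy gradient descent reaches accuracy $1-\varepsilon$ in polynomial time if the tasks are mixed or rehearsed.
2. With the same noise and sequential training, every architecture and optimiser needs $2^{\Omega(n)}$ examples to exceed mean accuracy $1/T+\varepsilon$.
3. The lower bound persists until the learner extracts almost every bit of some individual examples.

The conjecture in [4] is informal, and some restriction on precision is needed to make it true. With exact gradients, a model can copy its training set into its weights (Proposition 1).

## 2 Relevant Studies

The closest result on architectures is in [4]. A model with nowhere-vanishing gradients that are orthogonal at all inputs far apart in the maximum norm must have exponentially many parameters. That theorem rules out one mechanism for retention and leaves all others open.

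Knoblauch et al. [5] show that optimal continual learning is NP-hard in general. Chen et al. [6] prove that the memory of a continual learner must sometimes grow linearly with the number of tasks, which still permits polynomial models. Forgetting rates are known for particular algorithms, such as sequential projections [7, 8]. Khademi Nori and Kim [9] identify an obstacle for discriminative class-incremental models that ideal generative models avoid. The bound below also covers generative replay and penalties such as elastic weight consolidation [10], provided that they read the data through noisy averages. Its value $1/T$ matches the accuracy observed for such penalties on class-incremental benchmarks [11].

Noisy gradients and statistical queries [12] are standard settings for lower bounds that hold for every architecture. Sufficiently precise gradients can simulate arbitrary learning algorithms [13, 14]. Brown et al. [15] show that learning from few examples can require memorisation. In LETHE, data are plentiful and memorisation is forced by their order.

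Several earlier ideas enter the proofs. Masking one secret with another goes back to the masked parities of Kasiviswanathan et al. [16]. Their lower bound, like that of Dagan and Feldman [17] for large-margin halfspaces, concerns non-adaptive queries, whereas our learners are fully adaptive. Our notion of leakage is a variant of pan-privacy [18]. Theorem 1 adapts the hybrid argument of Cheu and Ullman [19] and the noisy-gradient comparison of Abbe and Sandon [13] to keys that are disclosed in stages. The constructions use tabulation hashing [20], quadratic tests for the level sets of a linear form [21], binary indexed trees [22] and pointer chasing [23].

## 3 Notation

An example is a pair $\zeta=(x,y)$ with $x\in\{0,1\}^n$ and $y$ in a set of $K\ge2$ labels. A task is a distribution $P_i$ on examples. We write $Pf$ for the mean of $f$ under $P$, and
$$\operatorname{acc}_i(h)=\Pr_{(x,y)\sim P_i}[h(x)=y].$$
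The classifier $h$ is not told which task a test input comes from.

Training consists of phases whose lengths are fixed in advance. Each phase supplies independent examples from one task, and the learner knows the schedule. Vector norms are Euclidean, matrix norms are Frobenius, and TV denotes total variation distance.

**Definition 1 (separability).** A family of task sequences is *$D$-separable* if there is one map $\phi$ from $\{0,1\}^n$ into the unit ball of $\mathbb R^d$, with $Kd\le D$, for which the following holds. Every sequence in the family has a matrix $W\in\mathbb R^{K\times d}$ with $\|W\|\le D$ and
$$\langle W_y-W_{y'},\phi(x)\rangle\ge1$$
for all $(x,y)$ in the support of any of its tasks and all $y'\ne y$.

## 4 Learners with Limited Leakage

A learner has a state in a standard Borel space. On reading example $\zeta_k$, it computes the next state $S_k$ from $S_{k-1}$, $\zeta_k$ and fresh randomness. After $N$ examples it computes a classifier from $S_N$. Memory and computation are unlimited.

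**Definition 2 (leakage).** A learner has *leakage at most $b$* if, for every $k$ and every fixed $\zeta_1,\dots,\zeta_{k-1}$, there is a probability measure $Q$ with the following property. For every $\zeta$, the law of $S_k$ on input $(\zeta_1,\dots,\zeta_{k-1},\zeta)$ has a density $p_\zeta$ with respect to $Q$, and
$$\int p_\zeta^2\,dQ\le2^b .$$

This bounds, in Rényi divergence of order two, what the state reveals about the latest example. It places no bound on the total information in the state.

**Definition 3 (noisy gradient learner).** At each of $M$ steps, a *noisy gradient learner* in state $R$ observes
$$\frac1B\sum_{a=1}^B g(R,\zeta_a)+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I),$$
and then updates $R$ arbitrarily. Here $g$ is any vector-valued function with $\|g\|\le G$. Each batch consists of $B$ different draws of the current phase, at positions fixed in advance. The learner is *single-pass* if it reads the examples in consecutive disjoint batches.

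The function $g$ may be the clipped per-example gradient of any loss on any architecture. It may also contain Fisher information, class means, covariances or gradients of a generative model. The state may hold optimiser statistics, frozen subnetworks and all past observations.

**Lemma 1.**

1. A learner whose update depends on the current example only through a message with at most $2^b$ possible values has leakage at most $b$.
2. A single-pass noisy gradient learner can be implemented with leakage at most $(\log_2e)\,G^2/(B\sigma)^2$.

*Proof.* For part 1, let $Q$ be the law of the next state when the message is replaced by a uniform one. Then $p_\zeta\le2^b$, so $\int p_\zeta^2\,dQ\le2^b$.

For part 2, draw the noise at the start of each batch. During the batch, keep the state $(R,\Xi)$, where $\Xi$ is $B\xi$ plus the sum of $g(R,\cdot)$ over the examples read so far in that batch. Postpone the update of $R$ to the start of the next batch, or to the output step. Let $Q$ be the law of $(R,\Xi)$ without the contribution of the latest example. Given $R$, that contribution shifts a Gaussian of covariance $B^2\sigma^2I$ by $g(R,\zeta)$. Hence
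$$\int p_\zeta^2\,dQ=\mathbb E\exp\frac{\|g(R,\zeta)\|^2}{B^2\sigma^2}\le\exp\frac{G^2}{B^2\sigma^2}.\qquad\square$$

*Remark.* Part 1 allows an unlimited replay buffer in which each example is compressed to $b$ bits. It also shows that every learner has leakage at most $n+\log_2K$.

## 5 Substitution Theorem

The tasks will depend on a random key $\kappa$ with finitely many values. A growing part of the key is treated as public. This section gives a condition under which the learner finds out almost nothing about the rest.

**Definition 4 (concealment).** Let $P_i$ be the distribution used in phase $i$. The phases are *$m$-concealed*, with public parts $\pi_i$, if:

1. each $\pi_i$ is a function of $\kappa$ and determines all earlier public parts;
2. $P_i=2^{-m}\sum_{z\in\{0,1\}^m}P_{i,z}$, for distributions $P_{i,z}$ determined by $\kappa$;
3. given $\pi_i$, the random distributions $P_{i,z}$ and $P_{i,z'}$ are independent whenever $z\ne z'$.

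Write $\mu_i=\mathbb E[P_i\mid\pi_i]$, and let $\pi_*$ be the last public part.

**Lemma 2.** For $m$-concealed phases and every real function $f$ on examples,
$$\mathbb E\big[(P_if-\mu_if)^2\mid\pi_i\big]\le2^{-m}\mu_i(f^2).$$

*Proof.* By pairwise independence, the left side equals $2^{-2m}\sum_z\operatorname{Var}(P_{i,z}f\mid\pi_i)$. Each variance is at most $\mathbb E[P_{i,z}(f^2)\mid\pi_i]$, and these bounds sum to $2^m\mu_i(f^2)$. $\square$

**Theorem 1 (Substitution theorem).** Let $h$ be the output of a learner trained on $m$-concealed phases. Define $\Delta$ in either of the following ways.

**(a)** For a learner with leakage at most $b$ that reads $N$ examples,
$$\Delta=N\,2^{(b-m)/2}.$$

**(b)** For a noisy gradient learner, with any number of epochs in each phase,
$$\Delta=\frac G{2\sigma}\sqrt{M\,(B^{-1}+2^{-m})}.$$

Then there is a random classifier $h^*$, independent of $\kappa$ given $\pi_*$, such that
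$$\mathrm{TV}\big((\kappa,h),(\kappa,h^*)\big)\le\Delta .$$

*Proof.* (a) For $0\le k\le N$, define run $k$ as follows. Each of the first $k$ examples is drawn from the distribution $\mu_i$ of its phase, and the remaining examples are drawn from the true tasks. Run $0$ produces $h$. Let $h^*$ be the output of run $N$, which uses the key only through $\pi_*$.

Compare runs $k-1$ and $k$, and let example $k$ lie in phase $i$. Given $(\kappa,S_k)$, both runs continue in the same way. It therefore suffices to compare the two laws of $(\kappa,\zeta_1,\dots,\zeta_{k-1},S_k)$.

The first $k-1$ examples are drawn in the same way in both runs, and they are independent of $\kappa$ given $\pi_i$. Condition on these examples and on $\pi_i$. Take $Q$ and $p_\zeta$ from Definition 2, and put $f_s(\zeta)=p_\zeta(s)$. Given $\kappa$, the two densities of $S_k$ at $s$ are $P_if_s$ and $\mu_if_s$. Lemma 2 and the Cauchy–Schwarz inequality bound the conditional distance by
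$$
\frac12\int\mathbb E_\kappa|P_if_s-\mu_if_s|\,dQ(s)
\le\frac{2^{-m/2}}2\left(\int\mu_i(f_s^2)\,dQ(s)\right)^{1/2}
\le\frac{2^{(b-m)/2}}2 .
$$
Average over the conditioning and sum over $k$.

(b) Put the learner's own randomness into its initial state. Let $h^*$ come from a substitute run in which each batch average in phase $i$ is replaced by $\mu_ig(R,\cdot)$ before noise is added. This run uses the key only through $\pi_*$.

Condition on the key and on all the training data. By the chain rule, the Kullback–Leibler divergence $\mathrm{KL}(\text{substitute}\,\|\,\text{true})$ is the sum over steps of
$$\frac1{2\sigma^2}\,\mathbb E\Big\|\frac1B\sum_{a=1}^Bg(R,\zeta_a)-\mu_ig(R,\cdot)\Big\|^2,$$
where $R$ is the state of the *substitute* run. Given $\pi_i$, this state is independent of the key and the data, even when examples are reused.

Now average over the key and the data. The mean squared deviation of the batch average from $P_ig(R,\cdot)$ is at most $G^2/B$. By Lemma 2, applied to each coordinate, that of $P_ig(R,\cdot)$ from $\mu_ig(R,\cdot)$ is at most $2^{-m}G^2$. The cross term has mean zero. The averaged divergence is thus at most $MG^2(B^{-1}+2^{-m})/(2\sigma^2)$, and Pinsker's inequality gives the claim. $\square$

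## 6 LETHE

The construction takes its name from the river of forgetfulness in Greek myth. Each input carries encrypted tags. Early tasks encrypt the true value of a secret function, and later tasks encrypt a false value. The labels disclose the cipher for a tag only after the true values have stopped arriving.

A *random additive function of order $q$* is an integer-valued function
$$s(z)=\sum_{a=1}^m\beta_a(z_a),\qquad z\in\{0,1\}^m,$$
whose $2m$ entries $\beta_a(0),\beta_a(1)$ are independent and uniform on $\{0,\dots,q-1\}$.

Fix $m,T\ge2$. Let $q$ be the power of two with $m<q\le2m$, and put
$$n=m+(T-1)\log_2q .$$
Tasks are numbered $0,\dots,T-1$. Call level $\ell$ *active* for $i$ if the binary digit of $i$ with weight $2^\ell$ is one. For an active level, write
$$i[\ell]=2^\ell\lfloor i/2^\ell\rfloor\in\{1,\dots,i\}.$$
A label is a pair $(i,u)$, where $u$ has one entry $u_\ell\in\{0,\dots,q^2-1\}$ for each active level of $i$.

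**Definition 5 (LETHE).** The key consists of independent random additive functions $t_1,\dots,t_{T-1}$ of order $2$ and $s_1,\dots,s_{T-1}$ of order $q$. An example of task $i$ is generated as follows.

1. Draw $z$ uniformly from $\{0,1\}^m$.
2. For $j>i$, set $w_j=t_j(z)$.
3. For $j\le i$, independently draw $w_j$ from $\operatorname{Bin}(m,1/2)$ conditioned on $w_j\not\equiv t_j(z)\pmod 2$.
4. Set $c_j=(w_j-s_j(z))\bmod q$. The input is $x=(z,c_1,\dots,c_{T-1})$, with each tag $c_j$ written in binary.
5. Put $v_j(x)=s_j(z)+c_j$. The label is $(i,u)$, where $u_\ell=v_{i[\ell]}(x)$.

The label is valid because $v_j(x)\le(m+1)(q-1)<q^2$. Note that $v_j(x)\bmod q=w_j$.

LETHE has three properties, which are proved in Appendix A.

**Property 1 (Separability).** LETHE is $D$-separable with $D=n^{O(\log T)}$. The features are monomials of degree at most two and do not depend on the key.

*Remark.* For fixed $T$, the number of classes, the dimension and the inverse margin are all polynomial in $n$. A small model can therefore represent all the tasks at once.

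**Property 2 (Concealment).** In the order $0,\dots,T-1$, the tasks are $m$-concealed with public parts $\pi_i=(s_1,\dots,s_i)$.

*Remark.* While tag $j$ is true, its cipher $s_j$ is unknown. Once $s_j$ is public, the tag depends on $t_j$ only through a parity.

**Property 3 (Common input law).** Given $s_1,\dots,s_{T-1}$, the input distribution of task $i$, averaged over $t_1,\dots,t_{T-1}$, does not depend on $i$.

## 7 Results

**Theorem 2 (Forgetting theorem).** Let $h$ be trained on the LETHE tasks in the order $0,\dots,T-1$, and let $\Delta$ be as in either case of Theorem 1. Then
$$\mathbb E\,\frac1T\sum_{i=0}^{T-1}\operatorname{acc}_i(h)\le\frac1T+\Delta .$$
The expectation includes the key, so for every learner there is a fixed key for which the bound holds.

*Proof.* By Property 2 and Theorem 1, replacing $h$ with $h^*$ changes the left side by at most $\Delta$. Condition on $h^*$ and on $\pi_*=(s_1,\dots,s_{T-1})$. The functions $t_j$ keep their original distribution. By Property 3, a test input from any task then has one common law $\nu$.

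Let $X_i$ be the set of inputs to which $h^*$ assigns a label with first component $i$. The conditional expectation of $\operatorname{acc}_i(h^*)$ is at most $\nu(X_i)$. The sets $X_i$ are disjoint, so these bounds sum to at most one. $\square$

In particular, if the expected accuracy on the last task is at least $1-\varepsilon$, then the expected accuracies on all earlier tasks *sum* to at most $\varepsilon+T\Delta$. The next theorem, a standard convex analysis, shows that sequential presentation is the cause.

**Theorem 3 (Joint training and rehearsal).** Consider $T\ge2$ tasks from a $D$-separable family. Let $0\le\sigma\le1$, and let $B$ be a multiple of $T$. Train a linear model on $\phi$ by noisy subgradient descent on the hinge loss, with $B/T$ fresh examples from each task in every batch. Then $G=\sqrt2$ suffices. With a suitable constant step size and $M=\lceil2D^3/\varepsilon^2\rceil$ steps, the averaged iterate has expected mean accuracy at least $1-\varepsilon$. A sequential learner achieves the same by storing $M$ examples from each task.

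**Corollary 1 (No architecture suffices).** Fix $T\ge2$ and $\delta\in(0,1)$, and let $m$ be large. Joint training and rehearsal learn LETHE to error $\varepsilon$ in time $\operatorname{poly}(n,1/\varepsilon)$. For sequential training on $N$ examples:

1. Every single-pass noisy gradient learner with $\sigma\ge2G/(B\sqrt m)$ has expected mean accuracy at most $1/T+N2^{-m/4}$.
2. Every learner with leakage at most $(1-\delta)n$ has expected mean accuracy at most $1/T+N2^{-\delta n/3}$.

Both bounds hold for any architecture, model size and amount of computation.

*Proof.* The first statement follows from Property 1 and Theorem 3. In part 1, Lemma 1 gives $b\le(\log_2e)m/4<m/2$. In part 2, $n-m=O(\log m)$. Apply Theorem 2 with case (a). $\square$

*Remark (sharpness).* Rehearsal has leakage at most $n+\log_2K=n+O(\log n)$. The leakage needed to learn LETHE sequentially from polynomially many examples is therefore $(1+o(1))n$. For the mixed tasks, leakage below one suffices, by Theorem 3 with $\sigma=1$.

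*Remark (many tasks).* The two lower bounds also hold for $T$ growing up to $m/\log^2m$, since $n=(1+o(1))m$ in that range. Joint training then takes time $n^{O(\log T)}$ for constant $\varepsilon$.

*Remark (shared labels).* The result does not depend on the tasks having different classes. Identify the labels with $\mathbb Z_K$, append an independent uniform $\omega\in\mathbb Z_K$ to the input, and add $\omega$ to the label. Every task now has uniform labels on the same set. The features $\mathbf e_\omega\otimes\phi(x)$, with weights $(W_{y-\omega})_\omega$ for label $y$, make the family $D^2$-separable. Concealment is unchanged, and the proof of Theorem 2 applies to $h^*(x,\omega)-\omega$.

The noise cannot be omitted. The following construction is a simple instance of the simulation idea in [13, 14].

**Proposition 1 (Exact gradients).** For fixed $T$, there is a piecewise linear model, of size and evaluation time $\operatorname{poly}(n,1/\varepsilon)$, that reaches expected mean accuracy $1-\varepsilon$ on LETHE under sequential, noiseless stochastic gradient descent.

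LETHE uses polynomially many classes and one visit to each task. Both features can be removed if the exponential separation is weakened to a superpolynomial one.

**Theorem 4 (Two classes with revisits).** Let $2\le r\le m$ and $n=m+r+3$. There is a random pair of tasks on $\{0,1\}^n$, with one class in each, that is $D$-separable with
$$\log D=O\big(r\sqrt m\,\log^{3/2}m\big).$$
For every schedule of at most $r$ phases, in any order, and with $\Delta$ as in either case of Theorem 1, the output satisfies
$$\mathbb E\,\frac{\operatorname{acc}_0(h)+\operatorname{acc}_1(h)}2\le\frac12+\frac{2(r+2)}{m^2}+\Delta .$$

For fixed $r$, the quantity $2^m$ grows faster than every power of $D$. A learner with leakage at most $(1-\delta)n$ and $\operatorname{poly}(D)$ examples therefore stays at chance level, while joint training succeeds with $\operatorname{poly}(D)$ examples.

## 8 Conclusion

Under noisy gradient training, no architecture prevents catastrophic forgetting on all linearly separable tasks. This proves the conjecture of van Deventer and Bosman in that setting. It also shows that changing the algorithm does not help unless the change lets the learner extract nearly complete examples. A learner that does extract them can succeed by rehearsal.

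The results are worst-case statements about constructed tasks, and they leave room for methods that exploit the structure of natural data. The leakage condition applies throughout training, not only at task boundaries. The bound for several epochs needs large batches. It remains open whether the separation for two classes can be made exponential while the error stays constant.

There is also a consequence for privacy. Tasks that can be learned together while revealing little about any one record may require near-verbatim records when they are learned in sequence.

## A Analysis and mathematical proofs

### A.1 Two elementary lemmas

**Lemma 3.** If $s$ is a random additive function of order $q$ and $z\ne z'$, then $s(z)\bmod q$ and $s(z')\bmod q$ are independent and uniform.

*Proof.* Choose $a$ with $z_a\ne z'_a$, and condition on all entries other than $\beta_a(0)$ and $\beta_a(1)$. These two entries are independent and uniform. One appears only in $s(z)$ and the other only in $s(z')$. $\square$

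**Lemma 4.** Suppose that every sequence in a family has scores $F_y$ that are polynomials of degree at most $k$, with $|F_y|\le\Gamma$ on $\{0,1\}^n$ for some $\Gamma\ge1$. Suppose also that $F_y(x)-F_{y'}(x)\ge1$ for all its examples $(x,y)$ and all $y'\ne y$. Then the family is $K(n+1)^k\Gamma$-separable.

*Proof.* Let $\phi$ list the $d\le(n+1)^k$ functions $d^{-1/2}\prod_{a\in S}(1-2x_a)$ with $|S|\le k$. Then $\|\phi(x)\|=1$, and $F_y=\langle W_y,\phi\rangle$ for some $W_y$. Parseval's identity gives $\|W_y\|\le\sqrt d\,\Gamma$, so $\|W\|\le\sqrt{Kd}\,\Gamma$. $\square$

### A.2 LETHE separability

*Proof of Property 1.* Put $\Lambda=2q^2$. For $1\le j<T$ and $0\le a<q^2$, define
$$A_{j,a}(x)=2\big((a\bmod q)-t_j(z)\big)^2-1-\Lambda\big(v_j(x)-a\big)^2 .$$
Both $t_j$ and $v_j$ are affine in the bits of $x$, so $A_{j,a}$ is quadratic. Its first term is at most $2(q-1)^2<\Lambda$. On the whole cube,
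$$-\Lambda q^4\le A_{j,a}\le\Lambda-1 .$$
For an input $x$ of task $i$, there are three cases.

- If $a\ne v_j(x)$, then $A_{j,a}(x)\le-1$.
- If $a=v_j(x)$ and $j>i$, then $a\bmod q=w_j=t_j(z)$, so $A_{j,a}(x)=-1$.
- If $a=v_j(x)$ and $j\le i$, then $a\bmod q=w_j\ne t_j(z)$, so $A_{j,a}(x)\ge1$.

Define the scores
$$F_{(i,u)}(x)=\sum_{\ell\text{ active for }i}\Lambda^\ell A_{i[\ell],u_\ell}(x).$$
Let $(i,u)$ be the label of an example, and let $(i',u')$ be any other label. By the third case, every factor $A$ in the correct score is at least one. Let $\ell$ be the highest level at which the two labels differ, either in activity or in their entries. The terms above level $\ell$ agree.

If $\ell$ is active for $i'$, the competing factor at that level is at most $-1$. Indeed, if $\ell$ is also active for $i$, then $i'[\ell]=i[\ell]$ and $u'_\ell\ne v_{i[\ell]}(x)$. Otherwise $i'[\ell]>i$, and one of the first two cases applies.

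Level $\ell$ is active for at least one of the labels, so it contributes at least $\Lambda^\ell$ to the difference of the scores. Each lower level $k$ contributes at least $-(\Lambda-1)\Lambda^k$. Therefore
$$F_{(i,u)}(x)-F_{(i',u')}(x)\ge\Lambda^\ell-(\Lambda-1)\sum_{k<\ell}\Lambda^k=1 .$$

With $H=\lceil\log_2T\rceil$, there are $K\le Tq^{2H}$ labels, and the scores are bounded by $2q^4\Lambda^H$. Since $T\le n$ and $q\le2n$, Lemma 4 gives $D=n^{O(\log T)}$. $\square$

### A.3 LETHE concealment

*Proof of Property 2.* Let $P_{i,z}$ be the law of an example of task $i$ given $z$ and the key. Its label involves $s_j$ only for $j\le i$. Thus, for fixed $z$ and $\pi_i$, the distribution $P_{i,z}$ is determined by
$$V(z)=\Big(\big(t_j(z)\bmod2\big)_{j\le i},\ \big((t_j(z)-s_j(z))\bmod q\big)_{j>i}\Big).$$
The functions appearing in $V$ are independent of $\pi_i$, and different indices $j$ use independent functions.

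Let $z\ne z'$. For $j\le i$, the $j$th coordinates of $V(z)$ and $V(z')$ are independent by Lemma 3 applied to $t_j$. For $j>i$, condition on $t_j$ and apply Lemma 3 to $s_j$. The two coordinates are then independent and uniform, whatever $t_j$ is. Hence $V(z)$ and $V(z')$ are independent given $\pi_i$. $\square$

### A.4 LETHE common input law

*Proof of Property 3.* Fix $z$ and all the $s_j$. The values $t_j(z)$ are independent with law $\operatorname{Bin}(m,1/2)$, which gives each parity probability $1/2$. For $j>i$, the value $w_j=t_j(z)$ has this law. For $j\le i$, the law of $w_j$ is the equal mixture of the binomial conditioned on being even and on being odd, which is again $\operatorname{Bin}(m,1/2)$.

The $w_j$ are therefore independent binomials in every task. The input is a function of $z$, the $w_j$ and the $s_j$, and this function does not depend on $i$. $\square$

### A.5 Joint training and rehearsal

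*Proof of Theorem 3.* Use the loss
$$\max_{y'}\big(\mathbf 1[y'\ne y]+\langle W_{y'}-W_y,\phi(x)\rangle\big).$$
It is convex and nonnegative, it is at least one on a misclassified example, and its subgradients have norm at most $\sqrt2$. Let $\mathcal L$ be its expectation under the uniform mixture of the tasks. The matrix $W^*$ from Definition 1 has $\mathcal L(W^*)=0$.

Start at $W^{(0)}=0$ and use step size $\eta$. Each noisy batch gradient has a subgradient of $\mathcal L$ as its mean, and its mean squared norm is at most $2+\sigma^2Kd\le2D$. Hence
$$\mathbb E\|W^{(k+1)}-W^*\|^2\le\mathbb E\|W^{(k)}-W^*\|^2-2\eta\,\mathbb E\mathcal L(W^{(k)})+2D\eta^2 .$$
Sum over $k<M$ and take $\eta=\sqrt{D/(2M)}$. By convexity, the average $\overline W$ of $W^{(0)},\dots,W^{(M-1)}$ satisfies
$$\mathbb E\mathcal L(\overline W)\le\frac{D^2}{2\eta M}+D\eta=\sqrt{2D^3/M}\le\varepsilon .$$
A sequential learner can store $M$ examples per task and run this procedure at the end with $B=T$. $\square$

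### A.6 Exact gradients

*Proof of Proposition 1.* Take $M$ from Theorem 3, present $M$ examples per task, and put $N=TM$. The parameters are matrices $\Theta_1,\dots,\Theta_N\in\mathbb R^{K\times(n+1)}$, all initially zero. Call a matrix *empty* if all its entries have absolute value below $1/2$, and let $\tilde x$ be the column vector $(1,x)$.

If some matrix is empty, the model outputs $f(x)=\Theta_k\tilde x$ for the first empty $\Theta_k$. A gradient step of size one on $\frac12\|f(x)-\mathbf e_y\|^2$ changes $\Theta_k$ from zero to $\mathbf e_y\tilde x^\top$ and leaves the other matrices unchanged. After $N$ steps, every example is stored.

If no matrix is empty, the model rounds the entries, reads off the examples and returns the prediction of the procedure in Theorem 3 with $B=T$ and $\sigma=0$. It returns zero if the entries do not encode examples. $\square$

### A.7 Two classes with revisits

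*Proof of Theorem 4.*

**Construction.** Let $L=r+2$. The key consists of independent random additive functions $t_1,\dots,t_L$ of order $2$. Put
$$I=\big\{k\in\{0,\dots,m\}:|k-m/2|\le\sqrt{m\ln m}\big\},$$
and write $p_j=t_j(z)\bmod2$ and $e_j=\mathbf 1[t_j(z)\notin I]$. In task $y\in\{0,1\}$, draw $z$ uniformly and define the flags
$$\alpha_{j-1}=e_j\,\mathbf 1[j\equiv y\ (\mathrm{mod}\ 2)]\quad(1\le j\le L),\qquad\alpha_L=y .$$
The label is $y$. The input is $x=(z,c_0,\dots,c_L)$, where $c_0=\alpha_0$ and $c_j=\alpha_j\oplus p_j$ for $j\ge1$.

**Separability.** For $1\le j\le L$ and $a\in\{0,1\}$, define
$$\Pi_{j,a}=\prod_{k\in I,\ k\equiv a\ (\mathrm{mod}\ 2)}(t_j(z)-k)^2,$$
$$E_j=\Pi_{j,0}\Pi_{j,1},\qquad C_j=(1-c_j)\Pi_{j,0}+c_j\Pi_{j,1},$$
and put $C_0=c_0$. These polynomials have degree at most $2|I|+1$. On the cube they take integer values in $[0,U]$, where $U=m^{2|I|}$.

We have $E_j=0$ exactly when $e_j=0$. In that case, $C_j=0$ exactly when $c_j=p_j$, that is, when $\alpha_j=0$. On any example, the first nonzero member of the list
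$$C_0,\ E_1,\ C_1,\ \dots,\ E_L,\ C_L,\ 1$$
therefore determines the label:

- If it is $C_{j-1}$ with $j\le L$, then $\alpha_{j-1}=1$, so $y\equiv j\pmod 2$.
- If it is $E_j$, then $e_j=1$ and $\alpha_{j-1}=0$, so $y\not\equiv j\pmod 2$.
- If it is $C_L$, then $y=1$.
- If it is the final constant, then $y=0$.

Name the members $\Psi_{2L+1},\dots,\Psi_0$ in the order listed. Let $\epsilon_k=1$ if $\Psi_k$ indicates $y=1$, and $\epsilon_k=-1$ otherwise. Define
$$F_1=\sum_{k=0}^{2L+1}\epsilon_k(U+1)^k\Psi_k,\qquad F_0=0 .$$
If $\Psi_k$ is the first nonzero member, its term has absolute value at least $(U+1)^k$. The later terms total at most $(U+1)^k-1$ in absolute value. The correct score thus wins by at least one. Since $|F_1|\le(U+1)^{2L+2}$ and $|I|\le2\sqrt{m\ln m}+1$, Lemma 4 gives the stated bound on $D$.

**Concealment.** Merge neighbouring phases of the same task, and add empty phases at either end. We may then assume that there are $L-1$ phases and that phase $i$ uses task $i\bmod2$. Put $\pi_i=(t_1,\dots,t_i)$.

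In phase $i$ we have $\alpha_i=0$, so $c_0,\dots,c_i$ are determined by $z$ and $\pi_i$. Fix $z\ne z'$, and expose $t_L,t_{L-1},\dots,t_{i+1}$ in that order. When $t_j$ is exposed, the flag $\alpha_j$ is already determined at both points. By Lemma 3, the pair $(c_j(z),c_j(z'))$ is uniform on $\{0,1\}^2$ given $\pi_i$ and everything exposed earlier. The vectors $(c_{i+1},\dots,c_L)$ at $z$ and $z'$ are therefore independent given $\pi_i$, and the phases are $m$-concealed.

**Accuracy.** By Theorem 1, at a cost of $\Delta$ we may replace $h$ with a classifier $h^*$ that is independent of $t_L$ given $t_1,\dots,t_{L-1}$. Draw a test example with uniform $y$, and let
$$\hat x=(z,0,p_1,\dots,p_{L-1},p_L\oplus y).$$
Given $y$, $z$, $h^*$ and $t_1,\dots,t_{L-1}$, the bit $p_L$ is uniform. Hence $(h^*,\hat x)$ is independent of $y$, and $\Pr[h^*(\hat x)=y]=1/2$.

The true input differs from $\hat x$ only if some $e_j$ equals one. Each $t_j(z)$ has law $\operatorname{Bin}(m,1/2)$, so Hoeffding's inequality bounds the probability of that event by $2L/m^2$. Adding the three terms proves the theorem. $\square$
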